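# APPROXIMATE SOLVABILITY AND STABILITY IN ALMOST ALL DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study a $C^p$ system $F(x)\in Q+y$, with $y\in\mathbf R^m$, near a solution at which no constraint qualification is assumed. In two settings we prove that, for almost every direction of $y$, approximate solvability along one sequence implies exact solvability in a conic neighborhood of the direction, with Hölder exponent $1/p$. Stability in these directions is thus decided by the Taylor polynomial of degree $p$. In the first setting $p$ is arbitrary, $x$ is finite-dimensional and $Q$ is semialgebraic. In the second, $p=2$, $x$ ranges over any Banach space, and $Q$ is convex and either semialgebraic or conic; for an arbitrary closed convex $Q$ a version in measure holds. For $p=3$, neither assumption of the first setting can be dropped. We obtain error bounds in the first setting and, for polyhedral $Q$, in the second. The latter rest on a dimension-free Sard theorem for critical points of bounded Morse index of quadratic mappings. Finally, in both settings, a growth condition of order $p$ implies that the optimal value has a (possibly infinite) derivative in almost every direction.

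**Key words.** Directional regularity, abnormal point, error bound, Sard theorem, quadratic mapping, sensitivity.

**AMS subject classifications.** 49K40, 49J53, 90C31, 58K05.

## 1 Introduction. Approximate Solvability

Let $X$ be a Banach space, $Y=\mathbf R^m$, and $Q\subset Y$ a closed set. Let $F:X\to Y$ be $p$ times continuously differentiable near a point $x_0$ with $F(x_0)\in Q$, where $p\ge1$. After translations we may, and always will, take $x_0=0$ and $F(0)=0$. For $y\in Y$ put

$$D(y)=\{x\in X\mid F(x)-y\in Q\},\qquad \rho(x,y)=\operatorname{dist}(F(x)-y,\,Q).\tag{1.1}$$

We want to know for which small $y$ the set $D(y)$ has points near $0$, and how the residual $\rho$ controls the distance to $D(y)$. The system may be arbitrarily degenerate at $0$.

For convex $Q$, the first-order theory is complete. Robinson's constraint qualification gives a linear estimate for all small $x$ and $y$ [22]. Arutyunov and Izmailov [6], and Arutyunov, Avakov and Izmailov [4], replaced it by *directional regularity*,

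$$\bar y\in\operatorname{int}\big(\operatorname{im}F'(0)-\operatorname{cone}Q\big).\tag{1.2}$$

This condition gives, in particular, $\operatorname{dist}(0,D(y))=O(|y|)$ in a conic neighborhood of $\bar y$. If the cone in (1.2) has no interior, as for every singular system of equations, then no direction is regular and higher derivatives must be used. We therefore give the following

**Definition 1.1** System (1.1) is *stable of order $p$ in a direction* $\bar y\in Y$ if there exist $c,\delta>0$ such that

$$\operatorname{dist}(0,D(t^p\eta))\le ct\qquad\text{whenever } 0<t\le\delta,\ |\eta-\bar y|\le\delta .$$

It is *approximately solvable of order $p$* in this direction if there exist $t_j\downarrow0$ and $x_j\in X$ with $\|x_j\|=O(t_j)$ and $\rho(x_j,t_j^p\bar y)=o(t_j^p)$.

Approximate solvability is plainly necessary for stability, and it depends only on $Q$ and the Taylor polynomial of $F$ of degree $p$. For $p=1$ and convex $Q$, it places $\bar y$ in the closure of the cone in (1.2). By [4], the two properties can then differ only on the boundary of a convex cone. We ask how far this extends to higher orders.

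Known sufficient conditions for $p\ge2$ include a nondegeneracy assumption. Examples are Avakov's 2-regularity [9] and its developments [16, 7], Morse index conditions [1, 3], regular zeros of third differentials [10], and triangular higher-order models [24]. We show that in two broad settings no such assumption is needed outside a set of directions of Lebesgue measure zero.

Generic regularity is familiar from the Sard theorems for tame problems [15, 11]. Those results concern fixed generic values of $y$. Here $y$ tends to a singular value, the estimates must be uniform as it does, and $F$ is merely smooth. In infinite dimensions Sard's theorem is false [17], and the versions for polynomial mappings in [19] require quantitative finite-dimensional approximation of the domain. We make no compactness assumption.

Our error bounds are valid, for a given $R>0$ and a small $\delta>0$, in the region

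$$y=t^p\eta,\quad 0<t\le\delta,\quad|\eta-\bar y|\le\delta,\quad\|x\|\le Rt,\quad\rho(x,y)\le\delta t^p.\tag{1.3}$$

In Section 2, $X$ is finite-dimensional, $Q$ is semialgebraic and $p$ is arbitrary. For $\bar y$ outside a semialgebraic set of dimension less than $m$, Theorem 2.1 gives an error bound in the region (1.3). The two properties of Definition 1.1 are then equivalent.

In Section 3, $X$ is any Banach space and $p=2$. Theorem 3.1 is a quantitative Sard theorem for critical points of bounded Morse index of a quadratic mapping, with constants independent of the space. For polyhedral $Q$ it yields a square-root error bound in the region (1.3) for almost all $\bar y$ (Theorem 3.2).

In Section 4, still for $p=2$ and any Banach space, $Q$ is an arbitrary closed convex set. Theorem 4.1 shows that approximate and exact solvability agree asymptotically in measure. If $Q$ is semialgebraic or conic, it gives an explicit necessary and sufficient condition for stability in almost every direction. Example 4.1 shows that for $p=3$ the equivalence needs both assumptions of Section 2.

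Finally, Section 5 contains applications to sensitivity theory. Our results do not contain the theorem of [4], which covers every regular direction and allows infinite-dimensional $Y$.

Below, $B_r(z)$ is a closed ball, $B_r=B_r(0)$, $|\cdot|$ is the Euclidean norm, and $\operatorname{mes}$ is outer Lebesgue measure. For a vector $\lambda$ and a mapping $G$, we write $\lambda G$ for $\langle\lambda,G(\cdot)\rangle$.

## 2 Directional Stability Theorem of Arbitrary Order

Let $N$ be the set of pairs $(z,\lambda)\in Q\times Y$ such that $|\lambda|=1$ and $z$ is a point of $Q$ nearest to $z+r\lambda$ for some $r>0$. If $\rho(u,y)>0$, we can write

$$F(u)-y-z=\rho(u,y)\lambda,\qquad (z,\lambda)\in N.\tag{2.1}$$

The function $|F(\cdot)-y-z|$ then majorizes $\rho(\cdot,y)$, equals it at $u$, and has derivative $\lambda F'(u)$ there.

We use Ekeland's principle [14] in the following form. If $\varphi\ge0$ is continuous on a closed ball $B\subset X$, $x\in B$ and $\kappa>0$, then some $u\in B$ satisfies

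$$\varphi(u)+\kappa\|u-x\|\le\varphi(x),\qquad \varphi(u')\ge\varphi(u)-\kappa\|u'-u\|\quad\forall\,u'\in B.\tag{2.2}$$

From semialgebraic geometry we need quantifier elimination, dimension, semialgebraic choice, and the existence of limits of functions of one variable [13]. We also need Puiseux's theorem with parameters [21]. It says that if $\phi$ is a semialgebraic mapping on $(0,1)\times U$, with $U$ an open ball, then there are an open ball $U'\subset U$, integers $k\ge1$, $l\ge0$, and $\varepsilon>0$ such that $\tau^l\phi(\tau^k,\eta)$ extends analytically to $(-\varepsilon,\varepsilon)\times U'$.

The next proof adapts the method of Kurdyka, Orro and Simon [18] for critical values at infinity.

**Proposition 2.1** *Let $P:\mathbf R^n\to Y$ be polynomial and let $Q$ be semialgebraic. For $s>0$ put*

$$e(s,\eta)=\inf_{x\in\mathbf R^n,\ (z,\lambda)\in N}\left(\left|\frac{P(x)-z}{s}-\eta\right|+\frac{\|x\|\,\|\lambda P'(x)\|}{s}\right).\tag{2.3}$$

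*Then $Z=\{\eta\mid\liminf_{s\downarrow0}e(s,\eta)=0\}$ is a closed semialgebraic set of dimension less than $m$.*

**Proof.** If $N$ is empty, so is $Z$. Otherwise $e$ is finite, semialgebraic and 1-Lipschitz in $\eta$, so $Z$ is closed and semialgebraic. Suppose that $Z$ contains an open ball $U$. For $\eta\in U$ the limit of $e(s,\eta)$ as $s\downarrow0$ exists, and hence is zero.

Choose semialgebraic functions $x,z,\lambda$ of $(s,\eta)\in(0,1)\times U$ that realize the infimum in (2.3) to within $s$. Put $g=(P(x)-z)/s$. For each $\eta\in U$,

$$g(s,\eta)\to\eta,\qquad \|x\|\,\|\lambda P'(x)\|/s\to0\qquad(s\downarrow0).\tag{2.4}$$

Apply Puiseux's theorem to $(x,z)$. On a smaller ball, $x$, $z$ and $g$ are convergent Laurent series in $\tau=s^{1/k}$, with finitely many negative powers and with coefficients analytic in $\eta$. By (2.4), $g$ has no negative powers and its constant term is $\eta$. Therefore $\partial_\eta g\to I$.

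Either $x$ vanishes identically, or its first coefficient that is not identically zero is nonzero at some $\eta$. In both cases we can fix $\eta$ and $C$ such that $\|\partial_\eta x\|\le C\|x\|$ for all small $s$.

Since $z(s,\cdot)$ is a smooth mapping into $Q$, the nearest point property gives $\lambda\,\partial_\eta z=0$. Hence

$$|\lambda\,\partial_\eta g|=|\lambda P'(x)\,\partial_\eta x|/s\le C\|x\|\,\|\lambda P'(x)\|/s\to0 .$$

The left-hand side tends to $1$, a contradiction. ■

We can now prove the main result of this section.

**Theorem 2.1** *Let $X=\mathbf R^n$, let $Q$ be closed and semialgebraic, and let $F$ be $C^p$ near $0$. Let $Z$ be the set of Proposition 2.1 for the Taylor polynomial $P$ of $F$ of degree $p$.*

*For every $\bar y\notin Z$ there is $c>0$ with the following property. For each $R>0$ there is $\delta>0$ such that, in the region (1.3),*

$$\operatorname{dist}(x,D(y))\le c\,\frac{\|x\|}{t^p}\,\rho(x,y)\le cR\,\rho(x,y)^{1/p}.\tag{2.5}$$

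**Proof.** Choose $\gamma\in(0,1)$ such that $e(s,\bar y)\ge4\gamma$ for all small $s$. Choose $\delta\le\gamma/2$ so that, for $t\le\delta$, we have $e(t^p,\bar y)\ge4\gamma$ and

$$|F(u)-P(u)|+\|u\|\,\|F'(u)-P'(u)\|\le\gamma t^p\qquad\forall\,u\in B_{2Rt}.\tag{2.6}$$

Assume (1.3). Let $u\in B_{2Rt}$ satisfy $0<\rho(u,y)\le\delta t^p$, and take $(z,\lambda)$ from (2.1). Then $|t^{-p}(F(u)-z)-\bar y|\le2\delta\le\gamma$. Together with (2.3) and (2.6), this gives

$$\|u\|\,\|\lambda F'(u)\|\ge2\gamma t^p.\tag{2.7}$$

We may suppose that $\rho(x,y)>0$. Then $x\ne0$ by (2.7). Apply (2.2) to $\varphi=\rho(\cdot,y)$ on $B_{2Rt}$, with $\kappa=\gamma t^p/\|x\|$. The resulting point satisfies

$$\|u-x\|\le\rho(x,y)/\kappa\le\|x\|/2,$$

so it is interior to the ball. If $\rho(u,y)>0$, then (2.2) and the remark after (2.1) give $\|\lambda F'(u)\|\le\kappa$. Thus $\|u\|\,\|\lambda F'(u)\|\le3\gamma t^p/2$, contrary to (2.7).

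Hence $u\in D(y)$, which proves the first inequality in (2.5) with $c=1/\gamma$. The second holds because $\|x\|\le Rt$ and $\rho(x,y)\le t^p$. ■

**Corollary 2.1** *Under the assumptions of Theorem 2.1, let $\bar y\notin Z$. The system is stable of order $p$ in the direction $\bar y$ if and only if it is approximately solvable of order $p$ in this direction. In that case $\operatorname{dist}(0,D(s\bar y))$ either vanishes for small $s>0$, or equals $as^\alpha(1+o(1))$ with $a>0$ and a rational $\alpha\ge1/p$.*

**Proof.** Assume approximate solvability. For some $R$, the semialgebraic function

$$t\mapsto t^{-p}\min_{\|x\|\le Rt}\operatorname{dist}(P(x)-t^p\bar y,\,Q)$$

tends to zero along a sequence, and hence as $t\downarrow0$. So for every small $t$ there is $x\in B_{Rt}$ with $\rho(x,t^p\bar y)\le\delta t^p/2$. This $x$ satisfies (1.3) whenever $|\eta-\bar y|\le\delta/2$, and (2.5) gives stability. The converse is immediate.

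Theorem 2.1 applies both to $F$ and to $P$. A solution $x=O(t)$ of either system with $y=t^p\bar y$ has residual $o(t^p)$ in the other. By (2.5), it lies within $o(1)\|x\|$ of a solution of the other. Thus the two distances from $0$ agree up to a factor $1+o(1)$. The distance for $P$ is semialgebraic in $s$, and so has a Puiseux expansion. ■

Exceptional directions can occur even when every direction is approximately solvable; compare the study of surjective quadratic mappings in [8].

**Example 2.1** Let $X=\mathbf R\times\mathbf R^2$, $Q=\{0\}$ and

$$F(s,u)=(su+|u|^2Ju,\ s^2-|u|^2),$$

where $J$ is rotation by a right angle. The quadratic part of $F$ maps onto $\mathbf R^3$, so the system is approximately solvable of order 2 in all directions. However, $F(s,u)=(0,-t^2)$ with $t>0$ forces $u\ne0$, and then $su+|u|^2Ju\neq0$. This equation therefore has no solution.

## 3 Sard Theorem for Quadratic Mappings and the Square-Root Estimate

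The critical values of a quadratic mapping on a Hilbert space can fill an open set (Example 3.1 below). We show that those of bounded Morse index cannot. As in Yomdin's quantitative Sard theorem [25], we count nearly critical values as well.

**Definition 3.1** Let $V$ be a normed space, $b:V\times V\to\mathbf R^d$ a bounded symmetric bilinear mapping, and $q(h)=b(h,h)$. Let $\gamma\in(0,1]$, and let $k\geq1$ be an integer. A point $y\in\mathbf R^d$ is a *$(\gamma,k)$-critical value of $q$ on $B_M$* if there exist $h\in B_M$ and a unit vector $\lambda$ such that

$$|q(h)-y|\le\gamma,\qquad\|\lambda b(h,\cdot)\|\le\gamma,$$

and $V$ has no $k$-dimensional subspace on which $\lambda q(v)\le-\gamma\|v\|^2$.

**Theorem 3.1** *Let $M\ge1$ and $\|b\|\le M$. The set of $(\gamma,k)$-critical values of $q$ on $B_M$ has outer measure at most $C\gamma^\theta$, where $\theta=(4d+2)^{-k}$ and $C$ depends only on $d$, $k$ and $M$.*

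**Proof.** Replacing $h,b,y$ by $h/M,\ b/M,\ y/M^3$ reduces the proof to $M=1$. All the values in question then lie in $B_2$. We may therefore assume that $a=(k\gamma)^\theta$ satisfies $3k^2a^{4d}\le1$. Put

$$a_j=a^{(4d+2)^j},\qquad j=0,\dots,k,$$

so that $a_k=k\gamma$.

We first sort the pairs $(h,\lambda)$ of Definition 3.1 into $k$ types. Given such a pair, choose successively, for as long as possible, unit vectors $n_1,n_2,\dots$ that are pairwise orthogonal for the form $\lambda b$ and satisfy $\lambda q(n_i)\le-a_i$. If $k$ vectors could be chosen, they would be linearly independent, and for $v=\sum c_in_i$ we would have

$$\lambda q(v)\le-a_k\sum c_i^2\le-\gamma\|v\|^2 .$$

This is excluded. So the process stops after $j\le k-1$ vectors, and we call $j$ the type of the pair. On the $\lambda b$-orthogonal complement of $n_1,\dots,n_j$ we have $\lambda q(v)\ge-a_{j+1}\|v\|^2$.

Fix a type $j$. Put $\alpha=a_j$ and $\varepsilon=3k^2\alpha^{4d}$, so that $\gamma\le\alpha^{4d+2}\le\varepsilon\le1$. Let $(h,\lambda)$ and $(h',\lambda')$ be pairs of this type. Using the vectors $n_i$ of the first pair, write

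$$h'=v+\sum_{i\le j}\frac{\lambda b(h',n_i)}{\lambda q(n_i)}\,n_i .$$

The vector $v$ lies in the orthogonal complement just described, and $\|v\|\le1+j/\alpha\le k/\alpha$. Moreover $|\lambda b(h',n_i)|\le|\lambda-\lambda'|+\gamma$. Consequently

$$\lambda q(h')\ge-k^2\alpha^{4d}-\frac k\alpha\big(|\lambda-\lambda'|+\gamma\big)^2\ge-\frac{2k}{\alpha}|\lambda-\lambda'|^2-\varepsilon.\tag{3.1}$$

We also have $|\lambda q(h)|\le\gamma\le\varepsilon$.

Next we use a substitution of Minty's kind [20]. Set $L=1+4k/\alpha$, $w=L\lambda-q(h)$ and $w'=L\lambda'-q(h')$. Since $1-\langle\lambda,\lambda'\rangle=|\lambda-\lambda'|^2/2$, inequality (3.1) gives

$$\langle\lambda,w-w'\rangle\ge\tfrac12|\lambda-\lambda'|^2-2\varepsilon.\tag{3.2}$$

Adding the same inequality with the pairs interchanged, we get $|\lambda-\lambda'|^2\le|\lambda-\lambda'|\,|w-w'|+4\varepsilon$. Hence $|\lambda-\lambda'|\le|w-w'|+2\sqrt\varepsilon$, and

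$$|q(h)-q(h')|\le2L\big(|w-w'|+\sqrt\varepsilon\big).\tag{3.3}$$

Let $K\subset B_{2L}$ be the closed convex hull of all points $w$ of type $j$. By (3.2), $w+3\varepsilon\lambda\notin K$. So every $w$ lies within $3\varepsilon$ of the boundary $\partial K$. This boundary is the image of the sphere of radius $3L$ under the metric projection onto $K$, which is nonexpansive. It can therefore be covered by at most $C_d(L/\sqrt\varepsilon)^{d-1}$ balls of radius $\sqrt\varepsilon$.

The points $w$ thus fall into at most that many groups, each of diameter at most $8\sqrt\varepsilon$. By (3.3), the critical values belonging to one group form a set of diameter at most $20L\sqrt\varepsilon$. The values of type $j$ therefore have outer measure at most

$$C_d'\,L^{2d-1}\sqrt\varepsilon\le C_{d,k}\,\alpha\le C_{d,k}\,a .$$

Summing over the $k$ types completes the proof. ■

From now on we put

$$A=F'(0),\qquad b=\tfrac12F''(0),\qquad q(h)=b(h,h).$$

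In the next proof, a large Morse index is used to reduce the residual by a step in the kernel of the derivative. This idea comes from the index theory of Agrachev and Arutyunov [1, 3], where the index condition is a hypothesis. Theorem 3.1 supplies it in almost every direction.

**Theorem 3.2** *Let $X$ be a Banach space, let $F$ be $C^2$ near $0$, and let $Q$ be a finite union of convex polyhedra.*

*For every $R>0$ there is a closed set $Z_R\subset Y$ of measure zero with the following property. For each $\bar y\notin Z_R$ there exist $c,\delta>0$ such that, in the region (1.3) with $p=2$,*

$$\operatorname{dist}(x,D(y))\le c\,\rho(x,y)^{1/2}.\tag{3.4}$$

*Moreover, a prescribed $c>0$ is admissible, with some $\delta=\delta(\bar y)$, for all $\bar y\in B_1$ outside a set of measure at most $Cc^{-\vartheta}$. Here $\vartheta>0$ depends only on $m$, and $C$ depends only on $m$, $Q$, $R$ and a bound for $\|F''(0)\|$.*

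**Proof.** Near $0$, the set $Q$ is a finite union of convex polyhedral cones. Let $\mathcal L$ be the finite family of linear spans of their faces. If $(z,\lambda)\in N$ and $z$ is small, then $z$ lies in the relative interior of one of these faces. Hence

$$z\in L,\quad\lambda\perp L\qquad\text{for some }L\in\mathcal L.\tag{3.5}$$

For $L\in\mathcal L$, put $V_L=A^{-1}(L)$ and $Y_L=(L+\operatorname{im}A)^\perp$. Let $\Pi_L$ be the orthogonal projector onto $Y_L$, and let $q_L$ be the restriction of $\Pi_Lq$ to $V_L$. Set $M=\max\{R+2,\|b\|\}$.

Let $E_\gamma$ be the set of $\eta\in Y$ such that, for some $L$ with $Y_L\ne\{0\}$, the point $\Pi_L\eta$ is a $(\gamma,m+1)$-critical value of $q_L$ on $B_M$. By Theorem 3.1 and Fubini's theorem,

$$\operatorname{mes}(E_\gamma\cap B_1)\le C\gamma^\theta,\qquad\theta=(4m+2)^{-m-1},\tag{3.6}$$

and a similar bound holds in any ball. The sets $E_\gamma$ increase with $\gamma$, and $\operatorname{cl}E_{\gamma/2}\subset E_{\gamma}$. So $Z_R=\bigcap_\gamma E_\gamma$ is closed and has measure zero.

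Fix $\gamma\in(0,1]$ and $\bar y\notin E_\gamma$. We claim that the following holds for small $\delta$. Let $y$ be as in (1.3), let $\|u\|\le(R+1)t$ and $0<\rho(u,y)\le\delta t^2$, and take $\lambda$ from (2.1). If

$$\|\lambda F'(u)\|\le\gamma t,\tag{3.7}$$

then $\lambda q(v)\le-\frac\gamma2\|v\|^2$ on some $(m+1)$-dimensional subspace of $X$.

Suppose not. Take counterexamples $t_j,u_j,z_j,\lambda_j$ with $\delta_j\to0$, and put $h_j=u_j/t_j$. We may assume that (3.5) holds with a fixed $L$, and that $\lambda_j\to\lambda$. By (2.1),

$$t_jAh_j+t_j^2q(h_j)-z_j=t_j^2\bar y+o(t_j^2).$$

Thus $\Pi_Lq(h_j)\to\Pi_L\bar y$ and $\operatorname{dist}(Ah_j,L)\to0$. The operator $A$ induces an injection of the finite-dimensional space $X/V_L$ into $Y/L$. So there are $h_j'\in V_L$ with $\|h_j'-h_j\|\to0$. Condition (3.7) reads

$$\|\lambda_jA+2t_j\lambda_jb(h_j,\cdot)\|\le\gamma t_j+o(t_j).$$

It follows that $\lambda A=0$, so $\lambda\in Y_L$. Since $\lambda_jA$ vanishes on $V_L$, the norm of $\lambda b(h_j',\cdot)$ on $V_L$ is at most $\gamma/2+o(1)$. Finally, no $(m+1)$-dimensional subspace satisfies $\lambda q\le-\gamma\|\cdot\|^2$, since it would satisfy $\lambda_jq\le-\frac\gamma2\|\cdot\|^2$ for large $j$. Hence $\bar y\in E_\gamma$. This contradiction proves the claim.

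Put $\kappa=\gamma^{3/2}/(128M)$. Reduce $\delta$ so that $\delta\le\kappa^2$ and $\|F''(\cdot)-F''(0)\|\le\gamma/2$ on $B_{(R+2)\delta}$. Assume (1.3), and apply (2.2) to $\varphi=\rho(\cdot,y)^{1/2}$ on $B_{(R+2)t}$. The resulting point satisfies $\|u-x\|\le\varphi(x)/\kappa\le t$.

Suppose that $r=\rho(u,y)>0$. By (2.2), $\|\lambda F'(u)\|\le2\kappa\sqrt r\le\gamma t$. By the claim, there is a unit vector $h\in\ker F'(u)$ with $\lambda q(h)\le-\gamma/2$. Take $s=\sqrt{\gamma r}/(4M)\le t$. Taylor's formula gives

$$F(u+sh)=F(u)+s^2w,\qquad|w-q(h)|\le\gamma/4 .$$

Thus $\langle\lambda,w\rangle\le-\gamma/4$ and $|w|\le2M$, and so

$$\rho(u+sh,y)^2\le|r\lambda+s^2w|^2\le r^2-\frac\gamma2rs^2+4M^2s^4=r^2\left(1-\frac{\gamma^2}{64M^2}\right).$$

Taking fourth roots, we obtain

$$\varphi(u+sh)\le\varphi(u)-\frac{\gamma^2\sqrt r}{256M^2}=\varphi(u)-2\kappa s,$$

contrary to (2.2). Hence $u\in D(y)$, and (3.4) holds with $c=128M\gamma^{-3/2}$. The last assertion follows from (3.6) with $\vartheta=2\theta/3$, after enlarging $C$ to cover $c<128M$. ■

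In infinite dimensions, (3.4) cannot be improved to the linear estimate in (2.5).

**Example 3.1** Let $\{\sigma_i\}$ be dense in $[0,1]$. Take $X=\ell^2$ with its standard basis $\{e_i\}$, $Q=\{0\}$, and

$$F(x)=\Big(\sum x_i^2,\ \sum\sigma_ix_i^2\Big).$$

Let $\bar y=(1,\sigma)$ with $0<\sigma<1$, $y=t^2\bar y$ and $x=te_j$. Then $\rho(x,y)=t^2|\sigma-\sigma_j|$, and $\rho(x,y)/t^2$ can be positive and arbitrarily small. Every $z\in D(y)$ satisfies

$$\rho(x,y)=\Big|\sum_i(\sigma_i-\sigma_j)z_i^2\Big|\le\|z-x\|^2 .$$

So the exponent $1/2$ is exact for every direction in an open sector. If $\ell^2$ is replaced by $\ell^2([0,1])$, with one basis vector for each $\sigma$, every value in this sector is critical.

## 4 Stability Criterion in Banach Spaces

In this section $X$ is a Banach space, $F$ is $C^2$ near $0$, and $Q$ is any closed convex set. The second-order behavior of $Q$ is described by the closed convex sets

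$$C_t=\{(u,w)\in\operatorname{im}A\times Y\mid tu+t^2w\in Q\},\qquad t>0 .$$

Every sequence $t_j\downarrow0$ has a subsequence along which $C_t$ converges, in the sense of Painlevé and Kuratowski, to a closed convex set $C\ni0$ [23, Chapter 4].

The full limit as $t\downarrow0$ exists in two important cases. If $Q$ is semialgebraic, the distance from any point to $C_t$ is a bounded semialgebraic function of $t$, and hence converges. If $Q$ coincides near $0$ with a closed convex cone $K$, then

$$C=(K\cap\operatorname{im}A)\times\operatorname{cl}(K+\operatorname{im}A).\tag{4.1}$$

Indeed, for bounded pairs and small $t$, membership in $C_t$ means $u+tw\in K$, and this gives one inclusion. For the other, note that $(u-tu',\,k+u')\in C_t$ for small $t$ whenever $u\in K\cap\operatorname{im}A$, $u'\in\operatorname{im}A$ and $k\in K$.

Fix a set $\mathcal T\subset(0,\infty)$ accumulating at $0$ along which $C_t\to C$, and fix $R>0$. Let $G_R$ be the closure of the bounded set $\{(Ah,q(h))\mid h\in B_R\}$, and put

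$$T=\{q(h)-w\mid(Ah,w)\in C\},\qquad S_R=\{g-w\mid(u,g)\in G_R,\ (u,w)\in C\}.$$

The set $S_R$ is closed, because $G_R$ is compact. Taylor's formula shows that

$$t_j\in\mathcal T,\ \ t_j\to0,\ \ \eta_j\to\eta,\ \ \|x_j\|\le Rt_j,\ \ \rho(x_j,t_j^2\eta_j)=o(t_j^2)\quad\Longrightarrow\quad\eta\in S_R.\tag{4.2}$$

Indeed, with $h_j=x_j/t_j$ we have $(Ah_j,\ q(h_j)-\eta_j+o(1))\in C_{t_j}$.

Let $U_R$ be the union of all open sets $O\subset T$ with the following property: for all sufficiently small $t\in\mathcal T$, the set $D(t^2\eta)$ meets $B_{(R+1)t}$ for every $\eta\in O$.

The next proof separates forms of finite rank from forms of infinite rank, a device familiar in commutative algebra [2]. Brouwer's theorem is used for stability in a similar way in [6].

**Proposition 4.1** *The set $S_R\setminus U_R$ has measure zero.*

**Proof.** We show that almost every $\eta\in S_R$ is the vertex of a truncated open cone contained in $U_R$.

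*Splitting by rank.* Let $Y_0$ be the subspace of those $\lambda\in Y$ for which the form $\lambda b$ has finite rank. Let $\Pi$ be the orthogonal projector onto $Y_0$, and put $Y_1=Y_0^\perp$. The subspace

$$X_0=\{h\in\ker A\mid\Pi b(h,\cdot)=0\}$$

is closed and has finite codimension. Let $\pi$ be the projector along $X_0$ onto a complement $X_1$. Then $Ah=A\pi h$ and $\Pi b(h,h')=\Pi b(\pi h,\pi h')$.

Restriction to a subspace of codimension $l$ lowers the rank of a symmetric form by at most $2l$. So for each unit $\lambda\in Y_1$, the form $\lambda b$ has infinite rank on $X_0$. It therefore has rank at least $3m$ on some finite-dimensional subspace of $X_0$, and this persists for nearby $\lambda$. By compactness there is one finite-dimensional $W\subset X_0$ on which all these forms have rank at least $3m$. If $Y_1=\{0\}$, take $W=\{0\}$.

Consider the finite-dimensional convex set

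$$\Gamma=\{(\xi,w)\in X_1\times Y\mid(A\xi,w)\in C\}.$$

Define $\Phi(\xi,w)=\Pi(q(\xi)-w)$, a mapping from the affine hull of $\Gamma$ to $Y_0$. By the classical Sard theorem, $\Pi\eta$ is not a critical value of $\Phi$ for almost every $\eta\in Y$. (If $Y_0=\{0\}$, there are no critical points.) Fix $\eta\in S_R$ with this property.

*A finite-dimensional submersion.* Choose $h_j\in B_R$ and $w$ such that

$$q(h_j)\to\eta+w,\qquad\pi h_j\to\xi,\qquad(\xi,w)\in\Gamma .$$

Passing to a subsequence, assume also that $b(h_j,\cdot)$ converges on $X_1+W$ to a linear mapping $\beta$. Replacing $h_j$ by $h_j+\xi-\pi h_j$ preserves these limits, and gives $\pi h_j=\xi$ and $\|h_j\|\le R+o(1)$.

Let $E$ be the linear span of $\Gamma-(\xi,w)$. For $e=(e_1,e_2)\in E$ put $\Lambda e=2\beta e_1-e_2$. We have $\Phi(\xi,w)=\Pi\eta$ and $\Pi\Lambda=\Phi'(\xi,w)$. Hence $\Pi\Lambda$ maps $E$ onto $Y_0$.

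The subspace $W_0=W\cap\ker\beta$ has codimension at most $m$ in $W$. So every form $\lambda b$ with unit $\lambda\in Y_1$ has rank at least $m$ on $W_0$. The union of the kernels of these restricted forms is semialgebraic, of dimension at most $(m-1)+(\dim W_0-m)$. Choose $v_*\in W_0$ outside this union. Since $b(W_0,W_0)\subset Y_1$, we get $b(v_*,W_0)=Y_1$.

Choose a simplex $\Delta\subset\Gamma-(\xi,w)$ of full dimension in $E$, and a point $e_*$ in its relative interior. By the last two paragraphs,

$$\Theta(v,e)=q(v)+\Lambda e,\qquad(v,e)\in W_0\times E,$$

is a submersion at $(v_*,e_*)$. Put $\zeta_*=\Theta(v_*,e_*)$. There are $r>0$ and continuous mappings $v:B_{2r}(\zeta_*)\to W_0$ and $e:B_{2r}(\zeta_*)\to\Delta$ such that $\Theta(v(\zeta),e(\zeta))=\zeta$.

*Exact solutions.* For $s\in(0,1]$ and an index $j$, set

$$H(\zeta)=h_j+sv(\zeta)+s^2e_1(\zeta),\qquad\omega(\zeta)=w+s^2e_2(\zeta).$$

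Since $\beta v(\zeta)=0$, the limit of $q(H)-\omega$ as $j\to\infty$ is

$$\eta+s^2\Lambda e+q(sv+s^2e_1)=\eta+s^2\zeta+O(s^3).$$

Both the convergence and the remainder are uniform in $\zeta$. Thus, for every sufficiently small $s$, we can fix $j$ so that

$$\|H(\zeta)\|\le R+\tfrac12,\qquad|q(H(\zeta))-\omega(\zeta)-\eta-s^2\zeta|\le s^2r/2\qquad\forall\,\zeta\in B_{2r}(\zeta_*).\tag{4.3}$$

The simplex $(\xi,w)+s^2\Delta$ lies in $\Gamma$. Using barycentric coordinates, we can therefore write

$$(AH(\zeta),\omega(\zeta))=\sum_i\mu_i(\zeta)\,(u_i,w_i),$$

with finitely many fixed points $(u_i,w_i)\in C$ and continuous convex weights $\mu_i$. For $t\in\mathcal T$ choose $(u_i^t,w_i^t)\in C_t$ converging to $(u_i,w_i)$. Let $J:\operatorname{im}A\to X$ be a linear right inverse of $A$, and put

$$H_t=H+J\sum_i\mu_i(u_i^t-u_i),\qquad\omega_t=\sum_i\mu_iw_i^t,\qquad\Psi_t=\frac{F(tH_t)-tAH_t}{t^2}-\omega_t .$$

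By convexity, $(AH_t,\omega_t)\in C_t$. This says exactly that

$$tH_t(\zeta)\in D(t^2\Psi_t(\zeta)).$$

As $t\to0$ in $\mathcal T$, we have $H_t\to H$ and $\Psi_t\to q(H)-\omega$ uniformly. By (4.3), for small $t$,

$$\|H_t(\zeta)\|\le R+1,\qquad|\Psi_t(\zeta)-\eta-s^2\zeta|\le s^2r .$$

Brouwer's theorem now shows that the image of $\Psi_t$ contains $\eta+s^2B_r(\zeta_*)$. By (4.3) the same is true of $q(H)-\omega$, whose image lies in $T$. We have proved that

$$\eta+s^2\operatorname{int}B_r(\zeta_*)\subset U_R\qquad\text{for all small }s>0.\tag{4.4}$$

Hence $\eta$ is not a density point of the closed set $S_R\setminus U_R$. This holds for almost every $\eta\in S_R$, so Lebesgue's density theorem completes the proof. ■

**Theorem 4.1** *Let $X$ be a Banach space, let $F$ be $C^2$ near $0$, and let $Q\subset\mathbf R^m$ be closed and convex.*

*(i) Fix $R>0$. Let $\mathcal E(t,\delta)$ be the set of $\eta\in B_1$ such that $\rho(x,t^2\eta)\le\delta t^2$ for some $x\in B_{Rt}$, but $D(t^2\eta)\cap B_{(R+1)t}=\emptyset$. Then $\operatorname{mes}\mathcal E(t,\delta)\to0$ as $t,\delta\downarrow0$.*

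*(ii) Suppose that $C_t\to C$ as $t\downarrow0$, as is the case if $Q$ is semialgebraic or coincides near $0$ with a cone. Then, for almost every $\bar y$, the following are equivalent:*

*(a) the system is approximately solvable of order 2 in the direction $\bar y$;*

*(b) the system is stable of order 2 in the direction $\bar y$;*

*(c) there exists $h\in X$ with $\big(F'(0)h,\ \tfrac12F''(0)[h,h]-\bar y\big)\in C$.*

**Proof.** (i) Suppose that $\operatorname{mes}\mathcal E(t_j,\delta_j)\ge\varepsilon>0$ with $t_j,\delta_j\downarrow0$. Pass to a subsequence along which $C_{t_j}$ converges, and let $\mathcal T=\{t_j\}$. By Proposition 4.1, $S_R\setminus U_R$ lies in an open set $O$ of measure less than $\varepsilon$.

Choose $\eta_j\in\mathcal E(t_j,\delta_j)\setminus O$, and let $\eta$ be a cluster point. Then $\eta\notin O$, and $\eta\in S_R$ by (4.2). So $\eta\in U_R$. This contradicts $D(t_j^2\eta_j)\cap B_{(R+1)t_j}=\emptyset$ for all $j$.

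(ii) Take $\mathcal T=(0,1)$, and exclude the null set $\bigcup_{R\in\mathbf N}(S_R\setminus U_R)$. Each of (a) and (c) places $\bar y$ in some $S_R$, and hence in $U_R$. Membership in $U_R$ implies (b) and (c). Finally, (b) implies (a). ■

**Remark 4.1** For equations, $Q=\{0\}$, condition (c) says that $\bar y-q(h)\in\operatorname{im}A$ for some $h\in\ker A$. For almost all such $\bar y$, one can choose $h$ to satisfy also Avakov's 2-regularity condition

$$\operatorname{im}A+b(h,\ker A)=Y .$$

Indeed, the density argument applies equally to the union of the open balls in (4.4). So countably many of these balls cover almost all of $S_R$. Each ball lies in the image of a finite-dimensional affine subspace of $\ker A\times\operatorname{im}A$ under $(h,w)\mapsto q(h)-w$, and the classical Sard theorem applies on that subspace. Thus, in any Banach space, 2-regularity is necessary for square-root stability of a finite system of equations in almost every direction.

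The next example shows that for $p=3$ neither the semialgebraicity of $Q$ nor the finite dimension of $X$ can be omitted from Corollary 2.1.

**Example 4.1** Let $\Sigma\subset[1,2]$ be a compact nowhere dense set of positive measure. Put $k(\sigma)=(1,\sigma,\sigma^2)$, and let $K$ be the convex cone generated by $k(\Sigma)$. It is closed and has nonempty interior.

If $\sigma\notin\Sigma$, then $k(\sigma)\notin K$. Indeed, the polynomial $(\,\cdot-\sigma)^2-\operatorname{dist}(\sigma,\Sigma)^2$ defines a linear functional that is nonnegative on $K$ and negative at $k(\sigma)$.

Take $X=\mathbf R^2$, $Q=K\times\{(0,0)\}$ and

$$F(x)=(x_1^2,\ x_1x_2,\ x_2^2,\ x_1^3,\ x_2^3).$$

Consider directions $\eta=(\eta',a^3,a^3\sigma^3)$ with $\eta'\in\mathbf R^3$ and $a,\sigma>0$. The only possible element of $D(t^3\eta)$ is $(ta,ta\sigma)$. It is a solution exactly when

$$a^2k(\sigma)-t\eta'\in K .$$

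If $\sigma\in\Sigma$ and $\eta'\in-K$, this holds for all $t>0$. These directions form a set of positive measure. If $\sigma\notin\Sigma$, the condition fails for all small $t$. Since $\Sigma$ is nowhere dense, the system is stable of order 3 in none of the former directions.

Now let $\{\sigma_i\}$ be dense in $\Sigma$. On $\mathbf R^2\times\ell^2$ consider the five polynomial equations

$$F(x)-\Big(\sum_iz_i^2k(\sigma_i),\,0,\,0\Big)=y .$$

The sums $\sum z_i^2k(\sigma_i)$ form a dense subset of $K$, and their first coordinate is $\|z\|^2$. Hence this system is approximately solvable of order 3 on the same set of positive measure. Each of its solutions gives a solution of the previous system, so it is stable in none of these directions.

## 5 Applications to Sensitivity Theory

Let $f:X\to\mathbf R$ be $C^p$ near $0$, with $f(0)=0$. Assume the growth condition

$$\max\{f(x),0\}+\operatorname{dist}(F(x),Q)\ge\kappa\|x\|^p\qquad\forall\,x\in B_r\tag{5.1}$$

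for some $\kappa,r>0$. Define the local optimal value

$$v(y)=\inf\{f(x)\mid x\in D(y)\cap B_r\},$$

so that $v(0)=0$. Expansions of $v$ are classically derived under directional regularity [12, Chapter 4]; sensitivity under 2-regularity is studied in [5]. The next result assumes neither.

**Theorem 5.1** *Let $f$ and $F$ be $C^p$ near $0$, and let (5.1) hold. Assume one of the following:*

*(A) $X$ is finite-dimensional and $Q$ is semialgebraic;*

*(B) $p=2$, and $Q$ is convex and either is semialgebraic or coincides near $0$ with a cone.*

*Then for almost every $\bar y$ the limit*

$$v'(0;\bar y)=\lim_{s\downarrow0,\ \eta\to\bar y}\frac{v(s\eta)}{s}$$

*exists in $[-\infty,+\infty]$. If $p=2$ and $Q$ is a convex polyhedron with tangent cone $K$ at $0$, then for almost every $\bar y$ this limit is the optimal value of the following problem in $(h,w)\in X\times X$:*

$$\begin{gathered}\text{minimize}\quad f'(0)w+\tfrac12f''(0)[h,h]\\ \text{subject to}\quad f'(0)h\le0,\quad F'(0)h\in K,\quad F'(0)w+\tfrac12F''(0)[h,h]-\bar y\in K.\end{gathered}\tag{5.2}$$

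**Proof.** Apply Corollary 2.1 or Theorem 4.1 to the extended system given by the mapping $(f,F)$ and the set $(-\infty,0]\times Q$. By Fubini's theorem, for almost every $\bar y$ the direction $(\alpha,\bar y)$ is nonexceptional for almost every $\alpha\in\mathbf R$. Fix such a $\bar y$, and let $\underline v\le\overline v$ be the lower and upper limits of $v(s\eta)/s$.

Let $\alpha>\underline v$ be nonexceptional. There are $s_j\downarrow0$, $\eta_j\to\bar y$ and $x_j\in D(s_j\eta_j)\cap B_r$ with $f(x_j)\le\alpha s_j$. By (5.1), $\|x_j\|^p=O(s_j)$. So the extended system is approximately solvable of order $p$ in the direction $(\alpha,\bar y)$, and is therefore stable in it.

Stability in the direction $(\alpha,\bar y)$ gives $v(s\eta)\le\alpha s$ for all small $s$ and all $\eta$ near $\bar y$. Thus $\overline v\le\alpha$. Letting $\alpha\downarrow\underline v$, we get $\overline v=\underline v$; this is trivial if $\underline v=+\infty$.

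The argument also shows that, for almost every $\alpha$, the extended system is stable if $\alpha>v'(0;\bar y)$ and is not stable if $\alpha<v'(0;\bar y)$. In the polyhedral case the closure in (4.1) can be omitted. Condition (c) of Theorem 4.1 for the extended system then says that (5.2) has a feasible point with objective value at most $\alpha$. This identifies the limit. ■

Our last result concerns general parametrizations. For $p=2$ it has the form of the basic estimate of [4, Lemma 4.1] and [12, Lemma 4.10]. Those results assume directional regularity, but allow Banach spaces and any closed convex $Q$.

**Proposition 5.1** *Let $X$, $Q$, $F$ and $Z$ be as in Theorem 2.1. Let $F=G(0,\cdot)$, where $G(\sigma,x)$ has a Lipschitz-continuous derivative near $(0,0)$ and $\sigma$ ranges over a normed space. Let $\sigma(s)=sd+o(s)$, and suppose that*

$$\bar y=-\frac{\partial G}{\partial\sigma}(0,0)d\notin Z .$$

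*Then for every $R>0$ there exist $c,\delta>0$ such that*

$$\operatorname{dist}\big(x,\{x'\mid G(\sigma(s),x')\in Q\}\big)\le c\,\frac{\|x\|}{s}\operatorname{dist}(G(\sigma(s),x),Q)$$

*whenever $0<s\le\delta$, $\|x\|\le Rs^{1/p}$ and $\operatorname{dist}(G(\sigma(s),x),Q)\le\delta s$.*

**Proof.** Put $s=t^p$ and $F_s=G(\sigma(s),\cdot)+s\bar y$. Uniformly on $B_{2Rt}$ we have $F_s-F=o(s)$ and $F_s'-F'=O(s)$. So $F_s$ satisfies (2.6) for small $t$. For fixed $t$, the proof of Theorem 2.1 uses only differentiability and (2.6). It therefore applies to $F_s$ with $y=s\bar y$. ■
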